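\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE\bf An Elementary Proof of Bilinear Controllability\\
for a Simple Reparable System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A device that alternates between operation and repair can be modeled by a
transport equation coupled to an integro-differential equation. Adu and Hu
constructed a feedback repair rate, not constrained in sign, whose closed-loop
system carries any initial probability distribution with an integrable failure
density to an admissible target in a prescribed time. Their proof relies on the
spectral theory of eventually compact semigroups. We prove the same theorem, for
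the same feedback, by elementary calculus. A change of variables reduces the
closed-loop system to one scalar delay equation. Integrating this equation over
one delay and using conservation of probability gives convergence, with explicit
constants.
\end{abstract}

\section{Introduction}

A reparable system is one that maintenance can return to service after a
failure. Its performance is commonly measured by its availability, the
probability of finding it in working order. When repair times have a general
distribution, the time already spent in repair becomes a state variable, and one
is led to transport models such as that of Chung \cite{Chung}. Much of the
literature on these models concerns well-posedness and long-time behavior
(e.g., \cite{Hu,HXYZ,XYZ}).

Adu and Hu \cite{AH} used the repair rate as a control and established an exact
controllability theorem for a device with one failure mode. The purpose of this
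work is to give a short and self-contained proof of that theorem. The model is
\begin{align}
\frac{dp_0(t)}{dt}&=-\lambda p_0(t)+\int_0^L\mu\,p_1(x,t)\,dx,\label{ode}\\
\frac{\partial p_1(x,t)}{\partial t}+\frac{\partial p_1(x,t)}{\partial x}
&=-\mu\,p_1(x,t),\label{pde}
\end{align}
with boundary condition
\begin{equation}\label{bc}
p_1(0,t)=\lambda p_0(t)
\end{equation}
and initial conditions
\begin{equation}\label{ic}
p_0(0)=p_{0_0},\qquad p_1(x,0)=p_{1_0}(x).
\end{equation}
Here
\begin{enumerate}
\item $p_0(t)$ is the availability at time $t$;
\item $p_1(x,t)$ is the probability density of being down at time $t$ after
$x\in[0,L]$ units of repair time, where $0<L<\infty$;
\item $\lambda>0$ is the failure rate, a constant;
\item $\mu$ is the repair rate.
\end{enumerate}
The state $P=(p_0,p_1)^T$ lies in $X=\mathbb R\times L^1(0,L)$, with norm
$\|P\|_X=|p_0|+\|p_1\|_{L^1}$.

\subsection{Well-posedness and Stability of the Model}

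For a given rate $\mu=\mu(x)\ge0$, the usual hypothesis is
\begin{equation}\label{mu}
\int_0^l\mu\,dx<\infty\quad(0<l<L),\qquad \int_0^L\mu\,dx=\infty .
\end{equation}
The model then generates a positive contraction semigroup on $X$, and its
solutions approach a steady state exponentially fast \cite{Hu,HXYZ,XYZ}.

The controllability proof in \cite{AH} carries this theory over to a closed-loop
system. It requires a generation theorem, the determination of the spectrum on
the imaginary axis, compactness of the resolvent, and eventual norm continuity.
The asymptotic theory of eventually compact semigroups then yields exponential
decay at an unspecified rate. The companion paper \cite{AH2} treats a
three-state system by the same method.

We replace these steps by one variation of constants formula, \eqref{voc} below,
which gives existence, uniqueness, positivity and decay. Several ideas are
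borrowed. The feedback and the characteristic coordinate come from \cite{AH},
where a delay relation for $p_0$ also appears and serves to prove norm
continuity. Reaching an equilibrium in finite time by increasing the gain is a
device of Elamvazhuthi et al.\ \cite{EKB,EKKB}. Our delay equation is a linear
member of a class for which convergence to constants was studied by Cooke and
Yorke \cite{CY}. Finally, iterating a lower bound proportional to the mass is
Doeblin's classical argument, applied to age-structured equations by Gabriel
\cite{Gabriel} and by Ca\~nizo and Yolda\c{s} \cite{CaY}. The observation made
here is that, for the closed-loop system, a single integration supplies such a
bound, with the target itself as the minorant. No result from these papers is
used in our proofs.

\subsection{Problem Statement}

Fix $t_f>0$. Let the initial datum $P_0=(p_{0_0},p_{1_0})^T\in X$ and the target
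$P^*=(p_0^*,p_1^*)^T\in X$ satisfy the hypotheses of \cite{AH}:
\begin{align}
&P_0\ge0,\quad P^*\ge0,\quad \|P_0\|_X=\|P^*\|_X=1,\label{h1}\\
&p_1^*\in W^{1,1}(0,L),\quad p_1^*(0)=\lambda p_0^*,\quad p_1^*(L)=0,\label{h2}\\
&p_1^*>0\quad\text{and}\quad \frac{dp_1^*}{dx}<0\quad\text{on }(0,L).\label{h3}
\end{align}
The task is to find a rate $\mu(x,t)$ for which the solution of
\eqref{ode}--\eqref{ic} arrives at $P^*$ at time $t_f$.

\section{Bilinear Control Design}

Let $c_0=6t_f/\pi^2$, $t_0=0$ and $t_i=c_0\sum_{k=1}^i k^{-2}$, so that
$t_i\uparrow t_f$. With $g=1/p_1^*$ and a constant $\alpha>0$, the feedback of
\cite{AH} is
\begin{equation}\label{fb}
\mu(x,t)=-\frac{p_{1_x}}{p_1}+\kappa(t)\frac{(gp_1)_x}{p_1},
\qquad \kappa(t)=\alpha i\quad\text{for }t\in[t_{i-1},t_i),\ i\ge1 .
\end{equation}
As in \cite{AH}, the controlled system is the linear closed-loop system obtained
by substituting \eqref{fb} into \eqref{ode}--\eqref{pde}. Only the product
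$\mu p_1$ enters, so $p_1$ is allowed to vanish. No sign is imposed on $\mu$
(see Remark~\ref{sign}).

We use the notation
\[
a=p_0^*,\qquad b=1-a=\int_0^Lp_1^*\,dx,\qquad q=1-\frac1{ae^{b/a}},
\]
\[
y(x)=\int_0^xp_1^*(r)\,dr,\qquad s(t)=\int_0^t\kappa(r)\,dr .
\]
By \eqref{h2}--\eqref{h3}, $a$ and $b$ are positive. Since $ae^{b/a}>a+b=1$, we
have $0<q<1$. Also,
\begin{equation}\label{clock}
s(t)\ge\sum_{k=1}^{i-1}\alpha k\,\frac{c_0}{k^2}\ge\alpha c_0\ln i
\qquad\text{for }t\in[t_{i-1},t_i),
\end{equation}
so $s$ is an increasing bijection of $[0,t_f)$ onto $[0,\infty)$.

The following is \cite[Thm.~2.1]{AH}, supplemented by an explicit estimate.

\begin{theorem}\label{main}
Let $t_f>0$ and $\alpha>0$, and let $P_0$ and $P^*$ satisfy
\eqref{h1}--\eqref{h3}. Then system \eqref{ode}--\eqref{ic} with the feedback
\eqref{fb} has a unique solution on $[0,t_f)$, in the sense of
Section~\ref{wp}. This solution is nonnegative, has norm one, and satisfies
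\begin{equation}\label{rate}
\|P(\cdot,t)-P^*\|_X\le 2q^{\lfloor s(t)/(2b)\rfloor},\qquad 0\le t<t_f .
\end{equation}
It extends continuously to $t_f$, with $P(\cdot,t_f)=P^*$.
\end{theorem}

We first solve the closed-loop system and then bound its solution from below.
The hypotheses of Theorem~\ref{main} are in force from now on.

\subsection{Well-posedness of the Closed-Loop System}\label{wp}

Insert $\mu p_1=-p_{1_x}+\kappa(gp_1)_x$ into \eqref{ode}--\eqref{pde}. The term
$-\lambda p_0$ cancels, because $p_1(0,t)=\lambda p_0(t)$ and
$p_1(L,t)=p_1^*(L)\,(gp_1)(L,t)=0$. What remains is
\begin{align}
\frac{dp_0}{dt}&=\kappa(t)\big[(gp_1)(L,t)-(gp_1)(0,t)\big],\label{cl0}\\
\frac{\partial p_1}{\partial t}&=-\kappa(t)\frac{\partial(gp_1)}{\partial x}.
\label{cl1}
\end{align}
A \emph{solution} is a function $P\in C([0,t_f);X)$ that satisfies
\eqref{cl0}--\eqref{cl1} in the sense of distributions, \eqref{bc} for almost
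every $t$, and \eqref{ic}. The boundary values of $gp_1$ are traces, that is,
limits in $L^1_{\rm loc}(0,t_f)$ as $x\to0$ and $x\to L$.

\begin{prop}\label{rep}
The closed-loop system has exactly one solution, namely
\begin{equation}\label{sol}
p_0(t)=a\,v(s(t)),\qquad p_1(x,t)=p_1^*(x)\,v\big(s(t)-y(x)\big).
\end{equation}
Here $v:[-b,\infty)\to[0,\infty)$ is locally absolutely continuous on
$[0,\infty)$ and is determined by
\begin{gather}
a\,v'(s)=v(s-b)-v(s)\quad\text{for a.e. }s>0,\label{dde}\\
v(0)=p_{0_0}/a,\qquad v(-y(x))=g(x)p_{1_0}(x)\quad(0<x<L).\label{hist}
\end{gather}
Moreover, for every $s=s(t)\ge0$,
\begin{equation}\label{mass}
\|P(\cdot,t)\|_X=a\,v(s)+\int_{s-b}^sv(r)\,dr=1 .
\end{equation}
\end{prop}

\begin{proof}
The map $(x,t)\mapsto(y,s)$ is locally bi-Lipschitz from $(0,L)\times(0,t_f)$
onto $(0,b)\times(0,\infty)$, with $\partial_x=p_1^*\partial_y$ and
$\partial_t=\kappa\,\partial_s$. It turns \eqref{cl1} into
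$(\partial_s+\partial_y)(gp_1)=0$, which says exactly that $gp_1=v(s-y)$ for
some function $v$. As $dy=p_1^*\,dx$, we have $\|p_1\|_{L^1}=\int_{s-b}^s|v|$.
By continuity of translation in $L^1$, it follows that $p_1\in C([0,t_f);L^1)$
if and only if $v\in L^1_{\rm loc}[-b,\infty)$, and that $gp_1$ then has the
traces $v(s)$ at $x=0$ and $v(s-b)$ at $x=L$. Since $p_1^*(0)=\lambda a$,
condition \eqref{bc} becomes $p_0=av(s)$. Then \eqref{cl0} becomes \eqref{dde},
and \eqref{ic} becomes \eqref{hist}.

By variation of constants, \eqref{dde} is equivalent to
\begin{equation}\label{voc}
ae^{h/a}\,v(s+h)=a\,v(s)+\int_0^he^{r/a}\,v(s-b+r)\,dr,
\qquad s\ge0,\quad 0\le h\le b .
\end{equation}
The data \eqref{hist} are nonnegative and integrable. Taking $s=0,b,2b,\dots$ in
\eqref{voc} therefore constructs $v$, and shows that it is unique and
nonnegative. Finally, the middle expression in \eqref{mass} has derivative zero
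by \eqref{dde}, and at $s=0$ it equals $\|P_0\|_X=1$.
\end{proof}

\subsection{Exponential Stability}

For $h=b$, the right-hand side of \eqref{voc} is the conserved quantity
\eqref{mass}, except for a weight $e^{r/a}\ge1$. This gives the required lower
bound.

\begin{theorem}\label{lower}
For every integer $n\ge0$, we have $v\ge1-q^n$ on $[(2n-1)b,\infty)$.
\end{theorem}

\begin{proof}
For $n=0$ the claim is $v\ge0$. Assume it for $n$, and put $z=v-(1-q^n)$.
Constants solve \eqref{dde}, so $z$ also satisfies \eqref{voc}. If $s\ge2nb$,
then $z\ge0$ on $[s-b,s]$, and hence
\[
ae^{b/a}\,z(s+b)\ \ge\ a\,z(s)+\int_{s-b}^sz(r)\,dr\ =\ q^n .
\]
The equality follows from \eqref{mass} and $a+b=1$. Thus $z\ge(1-q)q^n$, that
is, $v\ge1-q^{n+1}$, on $[(2n+1)b,\infty)$.
\end{proof}

\section{Bilinear Controllability}

\begin{proof}[Proof of Theorem~\ref{main}]
Proposition~\ref{rep} gives existence, uniqueness, nonnegativity and
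$\|P(\cdot,t)\|_X=1$. Let $n=\lfloor s(t)/(2b)\rfloor$. Every argument of $v$ in
\eqref{sol} is at least $(2n-1)b$, so Theorem~\ref{lower} shows that
\[
R:=P(\cdot,t)-(1-q^n)P^*\ge0 .
\]
The norm of $R$ therefore equals its total mass, which is $q^n$. Consequently
\[
\|P(\cdot,t)-P^*\|_X=\|R-q^nP^*\|_X\le2q^n ,
\]
which is \eqref{rate}. By \eqref{clock}, $n\to\infty$ as $t\uparrow t_f$, so
$P(\cdot,t)\to P^*$ in $X$.
\end{proof}

The proof of the main theorem is now complete. The rest of this section concerns
its interpretation and the size of the control.

\begin{remark}
The solution in \cite{AH} is $T(s(t))P_0$, where $T$ is the semigroup generated
by the right-hand side of \eqref{cl0}--\eqref{cl1}, with $\kappa=1$, on the
domain $\{P\in X: gp_1\in W^{1,1}(0,L),\ p_1(0)=\lambda p_0\}$. It coincides
with ours. Indeed, for $P_0$ in this dense domain, $T(s(t))P_0$ is a solution in
the sense of Section~\ref{wp}. It is thus given by \eqref{sol}--\eqref{hist},
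whose derivation did not use the sign or the norm of $P_0$. Both expressions
depend continuously on $P_0\in X$, ours by \eqref{voc}, so they agree for all
data.
\end{remark}

\begin{remark}\label{sign}
The constraint $\mu\ge0$ cannot be added to Theorem~\ref{main}, or to
\cite[Thm.~2.1]{AH}, without further hypotheses. If $\mu p_1\ge0$, then
\eqref{ode} gives $p_0(t_f)\ge e^{-\lambda t_f}p_{0_0}$. Hence no nonnegative
rate reaches a target with $p_0^*<e^{-\lambda t_f}p_{0_0}$.
\end{remark}

\subsection{Boundedness of the Repair Rate}

Formula \eqref{voc} also shows that, after an initial layer, the quotient
\eqref{fb} is an ordinary function. It yields the bound near $t_f$ obtained in
\cite[Prop.~3.1]{AH}, without the assumption $t_f>2b$ made there.

Define $t_*\in(0,t_f)$ by $s(t_*)=2b$, and let $\mu^*=-p^*_{1_x}/p_1^*$. Let
$\varepsilon_0>0$ and $M_0$ be any constants such that
$\|P(\cdot,t)-P^*\|_X\le M_0e^{-\varepsilon_0s(t)}$ on $[0,t_f)$. By
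\eqref{rate}, one choice is $\varepsilon_0=\frac1{2b}\ln\frac1q$ and $M_0=2/q$.

\begin{prop}
For $t\in[t_*,t_f)$, the quotient \eqref{fb} is defined for almost every $x$ and
satisfies \eqref{mu}. There is a constant $C$, independent of $i$, such that
\begin{equation}\label{mubd}
\|\mu(\cdot,t)-\mu^*\|_{L^\infty(0,L)}\le C\,i^{\,1-\alpha c_0\varepsilon_0}
\qquad\text{for }t\in[t_{i-1},t_i),\ t\ge t_* .
\end{equation}
In particular, if $\alpha\ge1/(c_0\varepsilon_0)$ and
$p_1^*\in W^{1,\infty}(0,L)$, then $\mu$ is bounded on $[0,l]\times[t_*,t_f)$
for each $0<l<L$. If the initial function \eqref{hist} is positive and Lipschitz
on $[-b,0]$, all of this holds with $0$ in place of $t_*$.
\end{prop}

\begin{proof}
Applying \eqref{voc} to $z=v-1$ gives, for $s=s(t)\ge0$,
\[
a|z(s+b)|\le a|z(s)|+\int_{s-b}^s|z(r)|\,dr=\|P(\cdot,t)-P^*\|_X
\le M_0e^{-\varepsilon_0s}.
\]
Since $z$ is continuous on $[0,b]$, we get
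$z(\sigma)=O(e^{-\varepsilon_0\sigma})$ on $[0,\infty)$. On $[b,\infty)$, the
function $v$ is $C^1$ with $av'(\sigma)=z(\sigma-b)-z(\sigma)$, and $v\ge1-q$ by
Theorem~\ref{lower}. Hence
\begin{equation}\label{logder}
|v'(\sigma)/v(\sigma)|\le C_1e^{-\varepsilon_0\sigma},\qquad\sigma\ge b .
\end{equation}
For $t\ge t_*$ we have $\sigma:=s(t)-y(x)\ge b$, and substituting \eqref{sol}
into \eqref{fb} yields
\[
\mu(x,t)=\mu^*(x)-\big(\kappa(t)-p_1^*(x)\big)\frac{v'(\sigma)}{v(\sigma)} .
\]
On $[t_{i-1},t_i)$ we have $|\kappa-p_1^*|\le(\alpha+p_1^*(0))\,i$, and
$\sigma\ge\alpha c_0\ln i-b$ by \eqref{clock}. This proves \eqref{mubd}. Next,
$\int_0^l\mu^*dx=\ln(p_1^*(0)/p_1^*(l))$, so $\mu^*$ satisfies \eqref{mu}, and
so does its bounded perturbation $\mu(\cdot,t)$. If $p_1^*\in W^{1,\infty}(0,L)$,
then $\mu^*$ is bounded on $[0,l]$, and the boundedness of $\mu$ follows from
\eqref{mubd}.

Under the last hypothesis, \eqref{voc} shows that $v$ is positive and Lipschitz
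on $[-b,b]$. Then \eqref{logder} holds for almost every $\sigma\ge-b$, with a
larger $C_1$, and the same argument applies from $t=0$.
\end{proof}

\section{Conclusion}

In the variables $y$ and $s$, the closed-loop system of Adu and Hu is a scalar
delay equation that depends on the target only through its availability $p_0^*$.
Each interval of length $2b$ in $s$ reduces the bound on the distance to the
target by the factor $q<1$, and the gain fits infinitely many such intervals
before $t_f$. Exact controllability follows without semigroup generation,
compactness or spectral analysis.

\end{document}
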